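# Worst-Case Distributions for Shifted-CDF Bounds on Conditional Value at Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Thomas and Learned-Miller (2019) bound the *conditional value at risk* (CVaR) at level $\alpha$ from $n$ i.i.d. samples by shifting the empirical CDF by an amount $\varepsilon$ taken from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. We ask how small $\varepsilon$ can be made. For their lower bound we find the exact worst-case failure probability for all $n$, $\alpha$ and $\varepsilon\ge 2/n$. It is a binomial tail, approached by two-point distributions. For their upper bound we construct three-point distributions and prove that they give the exact worst case when $\alpha$ is fixed, $\varepsilon$ is of order $n^{-1/2}$, and $n$ is sufficiently large. We also give a computable guarantee for every $n$. At $\alpha=0.05$ and 95% confidence, the limiting value of $\varepsilon\sqrt n$ can be reduced from 1.22 to about 0.36 for the lower bound and about 0.38 for the upper bound, and no further.

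## 1. Introduction

When a system is judged by its worst outcomes, its risk is often measured by CVaR and certified with a confidence bound. A bound that fails far less often than permitted wastes data. It is therefore useful to know how often a bound can actually fail.

Brown (2007) gave concentration inequalities for the sample CVaR, which Wang & Gao (2010) refined. Thomas & Learned-Miller (2019) obtained bounds that are usually much tighter by computing the CVaR of a shifted empirical CDF, as Anderson (1969) had done for the mean. Extensions of their method retain the DKW shift (Liang & Luo, 2023; Pariente & Indelman, 2025). To our knowledge, the smallest constant shift known to be valid comes from the exact local DKW bands of Maillard (2021), which need to cover only the tail. Other approaches use non-uniform bands (Snell et al., 2023) or divergences (Agrawal et al., 2021).

A band can fail while the CVaR bound derived from it still holds. In this paper we analyze the failure of the CVaR bound itself. For the lower bound, the shift only has to be large enough for *one* binomial count, provided it is at least $2/n$. The same proof gives the optimal version of one of Brown's inequalities. For the upper bound, one count is not enough, and for large $n$ the worst case is governed by exactly *two*. For large $n$, both optimal shifts are smaller than any constant shift that a band can justify.

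Our main external tool is the theorem of Vlassis & Thomas (2026), which settled a conjecture of Gaffke (2005). Learned-Miller & Thomas (2019) compared Gaffke's statistic with Anderson's bound. The strategy of bounding this statistic on a deviation event was used by Fu et al. (2026) and Nie & Wei (2026) to prove Feige's conjecture. Our perturbations of exponential sums follow Bock et al. (1987) and Székely & Bakirov (2003). Related comparisons with binomial tails are known up to a constant factor (Bentkus, 2004), and asymptotically for the Stringer bound (Pap & van Zuijlen, 1996).

Our results have three limitations. They concern a single level $\alpha$ chosen in advance. They establish optimality among constant shifts, not among all confidence bounds. Finally, the sample size beyond which the two-count formula is exact is not explicit, so we also give a slightly weaker guarantee for all $n$.

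Section 2 states the problem and Section 3 reviews the existing inequalities. Section 4 presents our results, which we compare with earlier ones in Sections 5 and 6. Section 7 concludes, and Section 8 contains the longest proof.

## 2. Problem

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$, with CDF $F$ and empirical CDF $F_n$. For $\alpha\in(0,1)$ let
$$\mathrm C:=\inf_x\Big\{x+\tfrac1\alpha\mathbf E(X-x)^+\Big\}.$$
The infimum is attained at a $(1-\alpha)$-quantile of $X$. Let $\widehat{\mathrm C}$ be the CVaR of $F_n$.

For $\varepsilon>0$, the shifted-CDF bounds are
$$L_\varepsilon:=a+\frac1\alpha\int_a^\infty\min\{\alpha,(1-F_n(x)-\varepsilon)^+\}\,dx\qquad\text{if }X\ge a,$$
$$U_\varepsilon:=b-\frac1\alpha\int_{-\infty}^b\big(F_n(x)-\varepsilon-(1-\alpha)\big)^+dx\qquad\text{if }X\le b.$$
We seek
$$\delta_L:=\sup_{X\ge a}\Pr(L_\varepsilon>\mathrm C),\qquad \delta_U:=\sup_{X\le b}\Pr(U_\varepsilon<\mathrm C).$$
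A shift is valid at confidence $1-\delta$ exactly when the corresponding supremum is at most $\delta$.

Throughout, we write
$$\lambda:=n\alpha,\qquad k:=n\varepsilon,\qquad m:=\lambda-k.$$
These need not be integers. Let $\Gamma_1,\dots,\Gamma_n$ be i.i.d. uniform on $[0,n]$, and set
$$N(u):=\#\{i:\Gamma_i<u\},\qquad Z(u):=u-N(u).$$
By Donsker's theorem, $Z(n\,\cdot)/\sqrt n$ converges in law to a Brownian bridge $B$.

## 3. Thomas and Learned-Miller's Inequalities

Theorems 3 and 4 of Thomas & Learned-Miller (2019) can be written as follows.

**Theorem 1.** *If $e^{-2n\varepsilon^2}\le 1/2$, then $\delta_L\le e^{-2n\varepsilon^2}$ and $\delta_U\le e^{-2n\varepsilon^2}$.*

Their proof bounds $\delta_U$ by the probability that $Z$ exceeds $k$ somewhere on $[0,n]$, and treats $\delta_L$ in the same way with $-Z$. A local band replaces $[0,n]$ by $[0,\lambda]$. We will also use their Lemma 1: if $X\le b$, then
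$$\mathrm C=b-\frac1\alpha\int_{-\infty}^b\big(F(x)-(1-\alpha)\big)^+dx.\tag{1}$$

## 4. New Inequalities and Matching Examples

For $\rho>0$ define
$$\Delta(\rho):=\max_{1\le j\le n}\Pr\left(\mathrm{Bin}\Big(n,\frac{(\min\{j,\rho\}-k)^+}{n}\Big)\ge j\right).$$

**Theorem 2.** *If $n\varepsilon\ge2$, then $\delta_L=\Delta(\lambda+k)$.*

The next theorem has the fixed-tolerance form used by Brown, whose bound for the same probability is $e^{-2n\varepsilon^2}$.

**Theorem 3.** *If $n\varepsilon\ge2$ and $a<b$, then*
$$\sup_{a\le X\le b}\Pr\Big(\widehat{\mathrm C}-\mathrm C>(b-a)\frac\varepsilon\alpha\Big)=\Delta(\lambda).$$

For the upper bound, with $0<\varepsilon<\alpha$, define the trinomial probability
$$T:=\max_{j\in\mathbb Z,\ 0\le j<m}\Pr\big(N(j+k)\le j\ \text{ or }\ N(\lambda)<m\big).$$
Also let $\psi(M):=1$ for $M<\max\{m+3,\,3\lambda/k\}$, and otherwise let
$$\psi(M):=\max_{1\le j\le\lceil m\rceil}\Pr\left(\mathrm{Bin}\Big(M,\frac{j-1+k}{\lambda}\Big)\le j\right).$$

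**Theorem 4.** *For every $n$ and $0<\varepsilon<\alpha$,*
$$T\le\delta_U\le\mathbf E\,\psi(N(\lambda)).$$
*The value $T$ is approached by three-point distributions.*

**Theorem 5.** *Fix $\alpha\in(0,1)$ and $0<s_0\le s_1<\infty$. There is an $n_0$ such that $\delta_U=T$ whenever $n\ge n_0$ and $s_0\le\varepsilon\sqrt n\le s_1$.*

We prove Theorem 5 in Section 8. All of the proofs draw on one known result and three lemmas.

Let $E_0,\dots,E_M$ be independent standard exponentials and let $D_i:=E_i/\sum_lE_l$. For $y\in[0,\infty)^M$ put
$$K(y,t):=\Pr\Big(\sum_{i=1}^My_iD_i\le t\Big)=\Pr\Big(\sum_{l=0}^M(y_l-t)E_l\le0\Big),\qquad y_0:=0.$$
This function is symmetric and nonincreasing in $y$, and nondecreasing in $t$.

**Property 1** (Vlassis & Thomas, 2026). *If $Y_1,\dots,Y_M$ are independent and nonnegative with mean $t\in(0,\infty)$, then $\Pr(K(Y,t)\le\delta)\le\delta$ for all $\delta\in[0,1]$.*

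So any event on which $K(Y,t)\le\delta$ has probability at most $\delta$.

**Lemma 1.** *Let $Q=\sum_lw_lE_l$ have at least three nonzero weights. Let $f$ be its density and $f_l$ the density of $Q+w_lE'$, where $E'$ is a further independent standard exponential. Then*
$$f=f_l+w_lf_l',\qquad \frac{\partial}{\partial w_l}\Pr(Q\le0)=-f_l(0),\qquad f+xf'=\sum_l(f-f_l).\tag{2}$$
*Every mode of $f$ is at least $\sum_lw_l-\max_lw_l$. If this number is positive, then $f'(0)\ge0$.*

*Proof.* The characteristic function $\prod_l(1-iw_l\omega)^{-1}$ is $O(|\omega|^{-3})$. Hence the densities are $C^1$, and Fourier inversion gives the first two identities. Size-biasing $E_l$ adds an independent exponential to it, so $xf(x)=\sum_lw_lf_l(x)$. Differentiating this gives the third identity.

At a mode $x$, the numbers $r_l:=1-f_l(x)/f(x)$ are nonnegative, because $f_l$ is an average of translates of $f$. They sum to one by the third identity. Therefore
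$$x=\sum_lw_l(1-r_l)\ge\sum_lw_l-\max_lw_l.$$
The last claim holds because $f$ is log-concave. □

**Lemma 2.** *Let $k\ge2$, $\beta\in[0,1]^n$ and $t(y):=(\sum_i\beta_iy_i-k)/n$. Then $K(y,t(y))$ is maximized over $[0,1]^n$ at a vertex.*

*Proof.* Fix all coordinates except $y_i=z$, and write $\kappa(z)$ and $t(z)$ for the resulting functions. It suffices to show that $\kappa$ is maximized at $0$ or $1$. We may assume $t_1:=t(1)>0$, since otherwise $\kappa\equiv0$. Then $n\ge3$, so $z-t(z)$ is increasing, and $t_1<1$. We show that $\kappa$ is nonincreasing where $z<t(z)$ and convex where $z\ge t(z)$.

Suppose $z<t=t(z)$, and take $w_l=y_l-t$. The weights $w_1,\dots,w_n$ are each below one and sum to at least $k$, so Lemma 1 applies. By (2), $\sum_{l=0}^nf_l(0)=nf(0)$, and hence
$$\kappa'(z)=\beta_if(0)-f_i(0)\le f(0)-f_i(0)=w_if_i'(0).$$
Every mode of $f_i$ is at least $(k-t)+(z-t)-(1-t)>0$. Thus $f_i'(0)\ge0$, and $\kappa'(z)\le0$ because $w_i<0$.

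Next, let $S:=\sum_{l\ne i}y_lE_l/\sum_{l\ne i}E_l$, where both sums include $l=0$. The weights of $Q:=\sum_{l\ne i}(y_l-t_1)E_l$ sum to at least $k-1\ge1$, and each is at most $1-t_1$. At least two are positive and one is negative. By Lemma 1, every mode of $Q$ is positive.

The variable $S$ has a log-concave density, being a nonconstant linear function of a uniform point in a simplex. Also, $Q$ equals $S-t_1$ times an independent positive variable. If the density of $S$ were nonincreasing on $(t_1,\infty)$, then $Q$ would have a nonpositive mode. So this density is nondecreasing on $(-\infty,t_1]$, and the CDF $\Psi$ of $S$ is convex there. Since $D_i$ is independent of $S$,
$$\kappa(z)=\mathbf E\,\Psi\Big(t(z)-(z-t(z))\frac{D_i}{1-D_i}\Big).$$
In particular, $\kappa$ is continuous. The argument of $\Psi$ is affine in $z$, and it is at most $t_1$ when $z\ge t(z)$. This proves convexity on that interval. □

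Let $V_1\le\dots\le V_M$ be uniform order statistics on $[0,1]$, with $V_0=0$ and $V_{M+1}=1$. Define $V_x$ for real $x\in[0,M+1]$ by linear interpolation, and put
$$H_M(x,p):=\Pr(V_{x+1}>p).$$
For integers $j$, this gives $H_M(j,p)=\Pr(\mathrm{Bin}(M,p)\le j)$.

**Lemma 3.** *Let $p\in(0,1)$ and $0\le x\le Mp-3$. If $y\in[0,1]^M$ and $\sum_iy_i\ge M-x$, then $K(y,1-p)\le H_M(x,p)$. Consequently, i.i.d. variables $W_i\in[0,1]$ with mean $p$ satisfy $\Pr(\sum_{i=1}^MW_i\le x)\le H_M(x,p)$.*

*Proof.* Put $t=1-p$ and $w_l=y_l-t$. By monotonicity we may assume $\sum_iy_i=M-x$, which is at least $Mt+3$.

If $0<y_j\le y_i<1$ with $i\ne j$, raise $y_i$ and lower $y_j$ at the same rate. By (2), $K$ changes at rate
$$f_j(0)-f_i(0)=(w_i-w_j)f_{ij}'(0),$$
where $f_{ij}$ is the density obtained by repeating both $w_i$ and $w_j$. Its modes are at least $(3-t)-2t-(1-t)>0$, so the rate is nonnegative.

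After finitely many such moves, at most one coordinate lies in $(0,1)$. For that vector, $K=\Pr(V_{M-x}\le t)$, which equals $H_M(x,p)$ by symmetry. The second claim follows from Property 1 with $Y_i=1-W_i$. □

### 4.1. Proof of Theorems 2 and 3

Given $\rho$, take $\beta_i=\min\{1,(\rho-i+1)^+\}$ in Lemma 2. A vertex with $j$ ones has $t(y)\le(\min\{j,\rho\}-k)/n$. At that vertex, $K(y,t(y))$ equals $\Pr(\mathrm{Bin}(n,t(y))\ge j)$ if $t(y)>0$, and zero otherwise. Hence
$$K(y,t(y))\le\Delta(\rho)\qquad\text{for all }y\in[0,1]^n.\tag{3}$$

Let $q\ge a$ be a $(1-\alpha)$-quantile and let $t_0:=\mathbf E(X-q)^+$, so that $\mathrm C=q+t_0/\alpha$. Both failure events have probability zero if $t_0\in\{0,\infty\}$, so assume otherwise. Let $Y$ be the vector of the values $(X_i-q)^+$ in decreasing order.

For Theorem 2, take $\rho=\lambda+k$. If $L_\varepsilon>\mathrm C$, then
$$\frac1n\int_0^\infty\big(\min\{\#\{i:Y_i>x\},\rho\}-k\big)^+dx>t_0.$$
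The integrand is positive exactly when $x<\tau:=Y_{\lfloor k\rfloor+1}$. The left side therefore equals $\tau\,t(y)$, where $y_i:=\min\{Y_i/\tau,1\}$. By (3),
$$K(Y,t_0)\le K(y,t_0/\tau)\le K(y,t(y))\le\Delta(\rho).$$
Property 1 now gives $\delta_L\le\Delta(\lambda+k)$.

For Theorem 3, rescale so that $b-a=1$, and take $\rho=\lambda$. Then $Y\in[0,1]^n$ and $\widehat{\mathrm C}\le q+\sum_i\beta_iY_i/\lambda$. The event in the theorem implies $t(Y)>t_0$, so (3) and Property 1 apply again.

For the reverse inequalities, let $X-a$ be Bernoulli with mean $p<(\min\{j,\rho\}-k)/n$. Then $\mathrm C=a+p/\alpha$, and in each theorem the event occurs whenever at least $j$ samples equal $a+1$. Let $p$ increase to its upper limit and maximize over $j$. □

### 4.2. Proof of Theorem 4

Represent $X_i=F^{-1}(1-\Gamma_i/n)$, and put $u(x):=n(1-F(x))$. By (1),
$$\lambda(\mathrm C-U_\varepsilon)=\int_{-\infty}^b\Big[\big(m-N(u(x))\big)^+-\big(\lambda-u(x)\big)^+\Big]dx.$$
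For $u\le\lambda$ the integrand is
$$\xi(u):=\max\{Z(u)-k,\ u-\lambda\}.$$
On the event $A:=\{N(\lambda)\ge m\}=\{Z(\lambda)\le k\}$, the integrand vanishes for $u\ge\lambda$. Let $\mu$ be the image under $u(\cdot)$ of Lebesgue measure on $\{x<b:u(x)<\lambda\}$. This is a finite measure on $[0,\lambda)$, and
$$\lambda(\mathrm C-U_\varepsilon)=\int\xi\,d\mu\qquad\text{on }A.\tag{4}$$

*The example.* Let $X$ take the values $b$, $b-1$ and $b-1-g$ with probabilities $p$, $\alpha-p$ and $1-\alpha$. Then
$$\lambda(\mathrm C-U_\varepsilon)=\xi(np)+g\,(m-N(\lambda))^+.$$
For large $g$, this is positive exactly when $N(np)<np-k$ or $N(\lambda)<m$. Letting $np$ decrease to $j+k$ proves $\delta_U\ge T$.

*The guarantee.* Assume $\mu\neq0$, since otherwise there is no failure on $A$. Condition on $N(\lambda)=M\ge\max\{m+3,3\lambda/k\}$. The $M$ points below $\lambda$ give i.i.d. variables $Y_i:=\mu([0,\Gamma_i])$ with mean $t_0=\int(1-u/\lambda)\,d\mu$. By (4), failure means
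$$\int_0^\infty\big(\#\{i:Y_i>z\}-(M-m)\big)^+dz>\lambda t_0.$$

Let $\tau$ be the $(\lfloor M-m\rfloor+1)$-th largest $Y_i$, and set $y_i:=\min\{Y_i/\tau,1\}$ and $x:=m-\lambda t_0/\tau$. Failure gives $\sum_iy_i>M-x$, and so $0<x<m$. Put $p:=(x+k)/\lambda=1-t_0/\tau$. The condition $x\le Mp-3$ is affine in $x$ and holds at $x=0$ and at $x=m$. Lemma 3 therefore gives
$$K(Y,t_0)\le K(y,1-p)\le H_M(x,p)\le\psi(M),$$
where the last step takes $j=\lceil x\rceil$. Apply Property 1 and average over $M$. □

## 5. Discussion

Let $\varepsilon=s/\sqrt n$ with $s$ and $\alpha$ fixed. Theorems 2 and 5, together with Donsker's theorem, give
$$\delta_L\to\max_{u\le\alpha}\Pr(B(u)>s),\qquad \delta_U\to\max_{u\le\alpha}\Pr\big(B(u)>s\text{ or }B(\alpha)>s\big).\tag{5}$$
The local band gives the limit $\Pr(\max_{u\le\alpha}B(u)>s)$, and Theorem 1 gives $\Pr(\max_{u\le1}B(u)>s)=e^{-2s^2}$. These four limits are strictly increasing in the order listed, because the bridge has full support among continuous paths that vanish at $0$ and $1$.

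The upper bound therefore needs a larger shift than the lower bound. The example in Section 4.2 shows why. Its support has a wide gap at the $(1-\alpha)$-quantile. Too few samples above the gap lower $U_\varepsilon$ drastically, while a surplus does not raise it correspondingly. Such gaps also cause the non-normal limits of trimmed means found by Stigler (1973). Theorem 5 shows that, for large $n$, no distribution can create any further chance of failure.

The guarantee in Theorem 4 also improves on the local band for large $n$. Given $Z(\lambda)=z\sqrt n$ with $z<s$, the normal approximation shows that $\psi(N(\lambda))$ tends to
$$\max_{0<p<1}\overline\Phi\Big(\frac{s-pz}{\sqrt{\alpha p(1-p)}}\Big)=\overline\Phi\Big(2\sqrt{s(s-z)/\alpha}\Big).\tag{6}$$
Here $\overline\Phi$ is the standard normal tail, and Chebyshev's inequality handles $p$ near $0$ or $1$. The corresponding conditional probability for the band is $e^{-2s(s-z)/\alpha}$, which is at least twice as large.

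## 6. Numerical Comparisons

Thomas and Learned-Miller use $\alpha=\delta=0.05$ as their default setting. The table gives approximate numerical solutions of the limiting equations in Section 5 for that setting. None of our proofs depends on these values.

| Justification of the shift | Limit of $\varepsilon\sqrt n$ |
|---|---|
| DKW (Theorem 1) | 1.224 |
| Exact local band | 0.431 |
| Upper bound, guarantee for all $n$ (Theorem 4) | 0.381 |
| Upper bound, optimal (Theorem 5) | 0.376 |
| Lower bound, optimal (Theorem 2) | 0.358 |

To reach a given small shift, DKW needs 10 to 12 times as many samples as the optimum. The local band needs about 30% more for the upper bound and about 45% more for the lower bound. With the DKW shift, the limiting worst-case failure probability of the lower bound is about $10^{-8}$, against a nominal $0.05$.

## 7. Conclusion and Future Work

We have determined the worst-case failure probability of the shifted-CDF lower bound whenever $n\varepsilon\ge2$. We have done the same for the upper bound when $\alpha$ is fixed, $\varepsilon$ is of order $n^{-1/2}$, and $n$ is large. We do not know whether $\delta_U=T$ holds for all $n$ with $2/n\le\varepsilon<\alpha$. A proof, or an explicit value of $n_0$, would allow $T$ to replace the guarantee of Theorem 4 in practice.

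## 8. Proof of Theorem 5

We first record the local behavior of $H_M$. Below, $c$ and $\bar c$ denote positive constants that may change from line to line.

**Lemma 4.** *Fix $\gamma\in(0,1/2)$. For large $M$ and $p,\,x/M\in[\gamma,1-\gamma]$, the following hold with constants depending only on $\gamma$.*

*(a) Between integers, $0\le\partial_xH_M(x,p)\le\bar c/\sqrt M$. If $|Mp-x|\le\sqrt M/\gamma$, then also $\partial_xH_M(x,p)\ge c/\sqrt M$.*

*(b) Let $x=j$ be an integer with $Mp-j\ge\gamma\sqrt M$, and let $\ell\in[0,2]$. Then $h(\theta):=H_M(j+\theta,\,p+\ell\theta/M)$ is convex on $[0,1]$. If also $Mp-j\le\sqrt M/\gamma$, then $h''\ge c/M$.*

*Proof.* Let $j=\lfloor x\rfloor$. The pair $(MV_{j+1},MV_{j+2})$ has density $q(y,z)\propto y^j(M-z)^{M-j-2}$ on $0<y\le z<M$. Put $P:=Mp+\ell\theta$, $y_d:=P-\theta d$ and $z_d:=P+(1-\theta)d$. Integrating over the spacing $d=z-y$ gives
$$h'(\theta)=\int_0^\infty(d-\ell)\,q(y_d,z_d)\,\mathrm dd,$$
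$$h''(\theta)=\int_0^\infty(d-\ell)^2\,q(y_d,z_d)\Big[\frac{M-j-2}{M-z_d}-\frac j{y_d}\Big]\mathrm dd.$$

We have $q_0:=q(P,P)=(1-1/M)\Pr(\mathrm{Bin}(M-2,P/M)=j)$. This is at most $\bar c/\sqrt M$, and it is at least $c/\sqrt M$ when $|Mp-x|\le\sqrt M/\gamma$. On the support of $q$,
$$\frac{q(y_d,z_d)}{q_0}=\Big(1-\frac{\theta d}P\Big)^j\Big(1-\frac{(1-\theta)d}{M-P}\Big)^{M-j-2}.$$
This ratio is at most $e^{-cd}$, and it is at least $c$ for $d\le4$. Taking $\ell=0$ proves (a).

In (b), if $d\le\gamma\sqrt M$, then $y_d\ge j$ and $z_d\ge j+\gamma\sqrt M$, so the bracket is at least $c/\sqrt M$. The range $3\le d\le4$ thus contributes at least $cq_0/\sqrt M$. For $d>\gamma\sqrt M$, the same product formula gives $q(y_d,z_d)\,j/y_d\le q_0e^{-cd}$, so the negative contribution is $o(q_0/\sqrt M)$. Hence $h''\ge cq_0/\sqrt M$. □

Now let
$$\Pi:=\max_{0\le j<m}\Pr\big(\{N(j+k)\le j\}\cap A\big),$$
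so that $T=\Pr(A^c)+\Pi$. By Theorem 4 and (4), it suffices to show that the event
$$\mathcal E:=A\cap\Big\{\int\xi\,d\mu>0\Big\}$$
has probability at most $\Pi$, for all large $n$ and every finite measure $\mu$ on $[0,\lambda)$.

Suppose instead that $\Pr(\mathcal E)>\Pi$ along a sequence $(n,k,\mu)$ with $n\to\infty$. Passing to a subsequence, assume $k/\sqrt n\to s>0$. Constants may depend on the sequence but not on $n$. Taking $j=\lfloor\lambda/2\rfloor$ and applying the central limit theorem shows that $\liminf\Pi>0$.

**Step 1: Removing degenerate cases.** Put $v:=\lambda-n^{2/3}$ and $M:=N(v)$, and define
$$S:=\int_{[0,v]}\xi\,d\mu,\qquad R:=\int_{(v,\lambda)}\xi\,d\mu,\qquad \zeta:=\int_{(v,\lambda)}\min\{\lambda-u,\sqrt n\}\,d\mu.$$
Hoeffding's inequality gives $\Pr(M>m)\le e^{-cn^{1/3}}$. When $M\le m$, we have $\xi=Z-k$ on $[0,v]$.

For $\eta\in(0,1)$ let $A_\eta:=\{Z\le k-\eta\sqrt n\text{ on }[v,\lambda]\}$. On this event, $R\le-\eta\zeta$. Moreover, $\Pr(A\setminus A_\eta)\to\Pr(s-\eta<B(\alpha)\le s)$. We can therefore fix $\eta$ so that
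$$\liminf\Pr(\mathcal E\cap A_\eta)>0.\tag{7}$$

This forces $\mu([0,v])>0$, and we rescale so that $\mu([0,v])=1$. Let $\bar u:=\int_{[0,v]}u\,d\mu$ and $p:=\bar u/v$. Each of the following, along a subsequence, would contradict (7).

- If $\zeta/\sqrt n\to\infty$, then $R\le-\eta\zeta$ outweighs $S\le\sup Z^+=O_P(\sqrt n)$.
- If $p\to0$, then $\mathbf E|\int_{[0,v]}Z\,d\mu|\le\sqrt{\bar u}=o(\sqrt n)$, so $S=-k+o_P(\sqrt n)$.
- If $p\to1$, then $\mathbf E|\int_{[0,v]}Z\,d\mu-Z(\lambda)|\le\sqrt{\lambda-\bar u}=o(\sqrt n)$, so $S\le-\eta\sqrt n+o_P(\sqrt n)$ on $A_\eta$.

We may thus assume $\zeta=O(\sqrt n)$ and $p\to p_\infty\in(0,1)$.

**Step 2: Two events.** Put $x:=\bar u-k$, so that $Mp-x=k-pZ(v)$. Fix $\eta'>0$ with $(1+\eta')p_\infty<1$, and define
$$G:=A\cap\{M\le m,\ Z(v)\le(1+\eta')k\},\qquad G_0:=\{-\sqrt n\le Z\le0\text{ on }[v,\lambda]\}.$$
The count $N(\lambda)-N(v)$ is binomial with mean $n^{2/3}$. Bernstein's inequality for this count, together with the bound on $\Pr(M>m)$, gives
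$$\Pr(A\setminus G)\le2e^{-cn^{1/3}}.$$

On $G$, we have $M/v\to1$ uniformly and $Mp-x\ge2c_0\sqrt n$ for a fixed $c_0>0$. For large $n$, $G_0\subseteq G$ and $\Pr(G_0)\ge c$. On $G_0$, we have $Mp-x=O(\sqrt n)$ and $R\le-c\zeta$.

**Step 3: The positive part of $R$.** Fix $u\in(v,\lambda)$, and put $d:=\lambda-u$ and $I:=N(\lambda)-N(u)$. Then
$$\xi(u)^+=\big(I-d-(N(\lambda)-m)\big)^+.$$
Given a value of $N(\lambda)$ that is at least $m$, the variable $I$ is $\mathrm{Bin}(N(\lambda),d/\lambda)$, with mean at most $d+(N(\lambda)-m)/2$.

Let $J$ be a centered $\mathrm{Bin}(n,d/\lambda)$ variable. By Jensen's inequality, it dominates the centered version of $I$ in convex order. Every value of $N(\lambda)$ has probability at most $\bar c/\sqrt n$, so
$$\mathbf E[\xi(u)^+;A]\le\frac{\bar c}{\sqrt n}\sum_{l\ge0}\mathbf E\Big(J-\frac l2\Big)^+\le\frac{\bar c}{\sqrt n}\big(\mathbf EJ^++\mathbf EJ^2\big)\le\frac{\bar c\,d}{\sqrt n}.$$
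The right side is at most $\bar c\,n^{-1/3}\min\{d,\sqrt n\}$.

Also, $\xi(u)^+\le I$ on $A$. The counts $N(v)$ and $N(\lambda)$ determine $A\setminus G$, and given these counts the mean of $I$ is at most $n^{1/3}d\le\sqrt n\min\{d,\sqrt n\}$. Integrating both estimates over $u$ yields
$$\mathbf E[R^+;A]\le\bar c\,n^{-1/3}\zeta,\qquad \mathbf E[R^+;A\setminus G]\le\sqrt n\,\zeta\Pr(A\setminus G).\tag{8}$$

**Step 4: Conditional bounds on $G$.** Let $\mathcal F$ be generated by $(N(u))_{u\ge v}$. Given $\mathcal F$, the $M$ points below $v$ are i.i.d. uniform. They give i.i.d. variables $W_i:=\mu((\Gamma_i,v])\in[0,1]$ with mean $p$. On $G$, the event $\mathcal E$ is $\{\sum_iW_i<x+R\}$.

Apply Lemma 3 once directly, and once after also conditioning on $W_1$. On $G$ this gives
$$\Pr(\mathcal E\mid\mathcal F)\le\min\big\{H_M(x,p),\ \mathbf E_{W_1}H_{M-1}(x-W_1,p)\big\}+\Lambda,\tag{9}$$
where
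$$\Lambda:=\big(\bar cR^+-c\,\zeta\mathbf 1_{G_0}\big)/\sqrt n.$$
Indeed, (9) is trivial if $R>c_0\sqrt n$, provided $\bar c\ge1/c_0$. Otherwise, increase $R$ to $-c\zeta$ on $G_0$ and to $R^+$ elsewhere. The margin required by Lemma 3 then holds, and Lemma 4(a) bounds the effect of this change of threshold by $\Lambda$.

Let $j$ and $j'$ be consecutive integers surrounding $x$, with $j$ the nearer. Put
$$\theta:=|x-j|\le\tfrac12,\qquad \nu:=\mathbf E[W_1(1-W_1)],\qquad \pi_i:=\Pr(N(i+k)\le i\mid\mathcal F).$$
The numbers $\theta$ and $\nu$ are deterministic. For $i\in\{j,j'\}$ we have $\mathbf E[\pi_i;A]\le\Pi$, and on $G$ we have $\pi_i=H_M(i,(i+k)/v)$. Lemma 4(b) with $\ell=M/v$ gives, on $G$,
$$H_M(x,p)\le(1-\theta)\pi_j+\theta\pi_{j'}-\frac{c\theta}n\mathbf 1_{G_0}.\tag{10}$$
Lemma 4(a), followed by Lemma 4(b) with $\ell=0$, gives
$$\begin{aligned}\mathbf E_{W_1}H_{M-1}(x-W_1,p)&\le pH_{M-1}(j-1,p)+(1-p)H_{M-1}(j,p)+\bar c\theta-\frac{c\nu}n\mathbf 1_{G_0}\\&\le\pi_j+\bar c\theta-\frac{c\nu}n\mathbf 1_{G_0}.\end{aligned}\tag{11}$$
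For the last line, the first two terms sum to $H_M(j,p)$, which is $M$-Lipschitz in $p$, and $|p-(j+k)/v|=\theta/v$.

**Step 5: A conditional bound on $A\setminus G$.** With all integrals taken over $[0,v]$,
$$\int|u-(j+k)|\,d\mu\le\theta+\iint|u-u'|\,d\mu\,d\mu=\theta+2v\nu.$$
For $u,u'\le v$ we also have $\mathbf E[\,|\xi(u)-\xi(u')|\mid\mathcal F]\le(1+n/v)|u-u'|$.

If $N(j+k)>j$, then $\xi(j+k)\le-1$. In that case $\mathcal E$ requires $|S-\xi(j+k)|+R^+>1$. Markov's inequality therefore gives
$$\Pr(\mathcal E\mid\mathcal F)\le\pi_j+\bar c\,n(\theta+\nu)+R^+.\tag{12}$$

**Step 6: Combining the bounds.** By (8), for large $n$,
$$\mathbf E[\Lambda;G]+\mathbf E[R^+;A\setminus G]\le\frac\zeta{\sqrt n}\Big(\bar c\,n^{-1/3}-c+n\Pr(A\setminus G)\Big)\le0.$$
Use (9) on $G$ and (12) on $A\setminus G$. Combining these first with (10) and then with (11), we obtain
$$\Pr(\mathcal E)\le\Pi-\frac{c\theta}n+e_n(\theta+\nu),$$
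$$\Pr(\mathcal E)\le\Pi+\bar c\theta-\frac{c\nu}n+e_n(\theta+\nu),$$
where $e_n:=\bar c\,n\,e^{-cn^{1/3}}$.

If $\nu\le n^2\theta$, the first inequality gives $\Pr(\mathcal E)\le\Pi$ for large $n$. If $\nu>n^2\theta$, the second does. This contradicts the choice of the sequence. □

## References

Agrawal, S., Koolen, W. M., and Juneja, S. Optimal best-arm identification methods for tail-risk measures. In *NeurIPS*, 2021.

Anderson, T. W. Confidence limits for the value of an arbitrary bounded random variable with a continuous distribution function. *Bulletin of the International Statistical Institute*, 43:249–251, 1969.

Bentkus, V. On Hoeffding's inequalities. *Annals of Probability*, 32(2):1650–1673, 2004.

Bock, M. E., Diaconis, P., Huffer, F. W., and Perlman, M. D. Inequalities for linear combinations of gamma random variables. *Canadian Journal of Statistics*, 15(4):387–395, 1987.

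Brown, D. B. Large deviations bounds for estimating conditional value-at-risk. *Operations Research Letters*, 35(6):722–730, 2007.

Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P., and Zhou, Z. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980, 2026.

Gaffke, N. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*, 14(4):451–467, 2005.

Learned-Miller, E. and Thomas, P. S. A new confidence interval for the mean of a bounded random variable. arXiv:1905.06208, 2019.

Liang, H. and Luo, Z.-Q. A distribution optimization framework for confidence bounds of risk measures. arXiv:2306.07059, 2023.

Maillard, O.-A. Local Dvoretzky–Kiefer–Wolfowitz confidence bands. *Mathematical Methods of Statistics*, 30, 2021.

Nie, Z. and Wei, J. On Feige's conjecture. arXiv:2607.24528, 2026.

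Pap, G. and van Zuijlen, M. C. A. On the asymptotic behaviour of the Stringer bound. *Statistica Neerlandica*, 50(3), 1996.

Pariente, Y. and Indelman, V. Bounding conditional value-at-risk via auxiliary distributions with bounded discrepancies. arXiv:2507.18129, 2025.

Snell, J. C., Zollo, T. P., Deng, Z., Pitassi, T., and Zemel, R. Quantile risk control: A flexible framework for bounding the probability of high-loss predictions. In *ICLR*, 2023.

Stigler, S. M. The asymptotic distribution of the trimmed mean. *Annals of Statistics*, 1(3):472–477, 1973.

Székely, G. J. and Bakirov, N. K. Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields*, 126:184–202, 2003.

Thomas, P. S. and Learned-Miller, E. Concentration inequalities for conditional value at risk. In *ICML*, PMLR 97, 2019.

Vlassis, N. and Thomas, P. S. An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415, 2026.

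Wang, Y. and Gao, F. Deviation inequalities for an estimator of the conditional value-at-risk. *Operations Research Letters*, 38(3):236–239, 2010.
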